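# The Minimax Rate for Heterogeneous Treatment Effects: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can individualized treatment effects be learned from observational data? For sparse Hölder response surfaces, Alaa and van der Schaar (2018) identified the minimax rate. It is the regression rate of the harder surface or the cost of variable selection, whichever is larger. Their argument rests on general entropy characterizations of minimax risk and on an earlier theorem for sparse regression. We give a short proof that imports no statistical or entropy theorem. One application of Jensen's inequality gives both terms of the lower bound, and a second shows that a posterior mean attains them. The proof holds at every sample size, and its constants for variable selection are free of the number of relevant features. We also show that the constant for the other term cannot be free of that number.

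## 1. Introduction

Deciding whom to treat requires knowing how the effect of a treatment varies across individuals. In medicine and public policy, this must often be learned from records in which treatment was not randomized. Theorem 1 of (Alaa & van der Schaar, 2018) gives the best achievable accuracy when each outcome depends smoothly on a few unknown features. This paper proves that theorem from first principles.

### 1.1. Background and Summary of Contributions

We use the potential outcomes model (Rubin, 2005). Subject $i$ has features $X_i\in[0,1]^d$, a treatment indicator $W_i\in\{0,1\}$, and outcomes $Y_i^{(0)},Y_i^{(1)}$, of which only $Y_i=Y_i^{(W_i)}$ is recorded. From the i.i.d. sample

$$\boxed{\mathcal D_n=\{(X_i,W_i,Y_i)\}_{i=1}^n}\tag{1}$$

we estimate the *conditional average treatment effect* (CATE)

$$\boxed{T(x)=\mathbb E[\,Y_i^{(1)}-Y_i^{(0)}\mid X_i=x\,].}\tag{2}$$

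**Section 2** fixes the model and **Section 3** states the results. The whole proof of the rate is in **Section 4.1**, and has three parts.

- **One lower bound serves both terms.** A change of measure shows that a random word is hard to recover from a weak signal. For smoothness, its letters switch bumps on and off. For sparsity, they select features.
- **The posterior is bounded directly.** Under a uniform prior on a finite set, each posterior weight is at most the square root of a likelihood ratio. The mean of that square root is a Gaussian integral.
- **Rounding supplies the finite set.** We round function values on dyadic grids and count the possible results.

### 1.2. Related Work

The proof in (Alaa & van der Schaar, 2018) passes through data processing, rate-distortion, Fano's inequality, metric entropy and a channel capacity bound; see also (Alaa & van der Schaar, 2017). It takes the variable selection term from (Yang & Tokdar, 2015).

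The shortest earlier route we know treats each arm as a regression problem, as in (Künzel et al., 2019; Kim, 2026), and then applies the theorem of Yang and Tokdar. The difficulty lies in that theorem. Its proof combines two-sided packing estimates for sparse Hölder classes with Theorem 6 of (Yang & Barron, 1999). We keep the reduction and replace what follows it.

For Sobolev classes in white noise, (Dalalyan et al., 2014) obtained the analogous rate using an oracle inequality for aggregated projection estimators. A different line of work allows $T$ to be smoother than the surfaces (Gao & Han, 2020; Kennedy et al., 2022; Liu & Neykov, 2026).

Our tools have clear precedents.

- Lemma 1 is an exponential-moment relative of Fano's inequality, in the manner of (Zhang, 2006b). Avoiding packings and averaging over random signs both appear in (Duchi & Wainwright, 2013). Hypercubes of bumps are classical (Stone, 1982; Assouad, 1983).
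- Lemma 2 uses the square-root likelihood method of (Barron & Cover, 1991; Walker, 2004; Zhang, 2006a), with a prior on a net as in (Ghosal et al., 2000).
- Lemma 3 is the upper entropy bound of (Kolmogorov & Tikhomirov, 1959), proved scale by scale in the spirit of (Birman & Solomjak, 1967).

We claim no new general principle. Our contribution is to cut these ideas down to forms that take a few lines each and together prove the entire theorem. We also add a family of sinusoids that handles every sparsity level, and the example in Theorem 2.

## 2. CATE Estimation: Model and Risk

### 2.1. Response Surfaces, Propensity & Design

The outcomes follow

$$Y_i^{(w)}=f_w(X_i)+\varepsilon_{i,w},\qquad \varepsilon_{i,w}\sim\mathcal N(0,\sigma_w^2),\tag{3}$$

where $\sigma_w>0$ and the noise is independent of $(X_i,W_i)$. Treatment is thus unconfounded, and $T=f_1-f_0$.

**Smoothness and sparsity.** Fix $C>0$. Write $\alpha>0$ as $\nu+\gamma$, with $\nu\ge0$ an integer and $0\le\gamma\le1$. For integer $\alpha$, either decomposition may be used. The Hölder ball $H^\alpha$ consists of the $\nu$ times differentiable functions with $|f|\le C$ whose partial derivatives $Df$ of order $\nu$ satisfy

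$$|Df(x)-Df(y)|\le C|x-y|^\gamma,$$

where $|x-y|$ is Euclidean distance. For $1\le d_w\le d$, let $\mathcal F_w$ be the set of functions in $H^{\alpha_w}$ that depend on at most $d_w$ features.

**Overlap.** The propensity score $p(x)=\mathbb P(W_i=1\mid X_i=x)$ lies in some $H^{\alpha_p}$ and satisfies $0<p<1$. It is continuous on a compact set, so $\eta\le p\le1-\eta$ for some $\eta>0$. We use nothing else about $p$.

**Design.** Let $\|\cdot\|$ be the $L^2$ norm under the law of $X_i$. For the lower bound only, we assume the following.

> **(D)** There are an interval $I\subseteq[0,1]$ of positive length and $\kappa>0$ such that, for every set $S$ of at most $2(d_0\vee d_1)$ features, their joint law is at least $\kappa$ times the uniform law on $I^S$.

For example, (D) holds if $X_i$ has a density bounded below by $\kappa$. Let $\mathbb U$ denote expectation under the uniform law on $I^d$. Then (D) gives

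$$\|g-g'\|^2\ge\kappa\,\mathbb U[(g-g')^2]\qquad\text{for }g,g'\in\mathcal F_w.\tag{4}$$

### 2.2. Bayesian Estimators & Minimax Risk

The likelihood ratio of $f_w=g$ against $f_w=0$, with the other surface held fixed, is

$$L_g=\exp\Big(\sum_{i:W_i=w}\frac{Y_i^2-(Y_i-g(X_i))^2}{2\sigma_w^2}\Big).\tag{5}$$

Give $f_0$ and $f_1$ independent uniform priors on finite sets $G_w\subset\mathcal F_w$. The likelihood factors over the arms, so the posterior mean of $T$ is

$$\hat T=\hat f_1-\hat f_0,\qquad \hat f_w=\sum_{g\in G_w}\Pi_g\,g,\qquad \Pi_g=\frac{L_g}{\sum_{h\in G_w}L_h}.\tag{6}$$

The risk of an estimator is $\psi(\hat T)=\mathbb E\|\hat T-T\|^2$, and the minimax risk is

$$R_n=\inf_{\hat T}\ \sup_{f_0\in\mathcal F_0,\,f_1\in\mathcal F_1}\psi(\hat T).$$

## 3. Fundamental Limits

### 3.1. The Minimax Rate

Define

$$r=\underbrace{n^{-\left(1+\frac12\left(\frac{d_0}{\alpha_0}\vee\frac{d_1}{\alpha_1}\right)\right)^{-1}}}_{\textbf{Estimation}},\qquad q=\underbrace{1\wedge\frac1n\log\frac{d^{\,d_0+d_1}}{d_0^{d_0}\,d_1^{d_1}}}_{\textbf{Variable selection}}.$$

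**Theorem 1.** *In the model of Section 2, for all $n\ge1$, $\alpha_0,\alpha_1>0$ and $1\le d_0,d_1\le d$,*

$$\frac rA\vee\frac qB\ \le\ R_n\ \le\ Ar+Bq.$$

*Here $B$ depends only on $C,\sigma_0,\sigma_1,\eta,\kappa,|I|$, and $A$ depends only on these and on $\alpha_0,\alpha_1,d_0,d_1$. In particular, $R_n\asymp r\vee q$. The upper bound is attained by a posterior mean of the form (6), and does not require (D).* □

▷ **Remark 1 (The original statement)**

This is Theorem 1 of (Alaa & van der Schaar, 2018), where $\frac1n\log(\cdot)$ is written $\log(\cdot)^{1/n}$. Their infimum is over Bayesian estimators. Our lower bound covers all estimators and our upper bound is Bayesian, so either infimum may be used. We make three implicit points explicit, because the statement fails without them.

1. *The rate is capped at a constant.* The zero estimator has risk at most $4C^2$, however large $d$ is. The cap has no effect on the order of any rate that stays bounded.
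2. *The design must be nondegenerate.* If $X_i$ is constant, the risk is $O(1/n)$. Condition (D) plays the role of Assumption Q in (Yang & Tokdar, 2015), but needs no upper bound on a density. If the supremum also ranges over designs, no condition is needed, since the uniform design satisfies (D).
3. *The constant $A$ depends on $d_0,d_1$.* So do the constants of Yang and Tokdar. Theorem 2 shows that this is unavoidable.

▷ **Remark 2 (Selection bias)**

The lower bound holds for each fixed $p$, even when $p$ is known. The estimator uses neither $p$ nor the law of $X_i$. Selection bias enters the proof once, as the factor $1/\eta$ in Lemma 2.

▷ **Remark 3 (What has been simplified)**

Table 1 compares what a reader must verify along the two routes.

| Task | Route through (Yang & Tokdar, 2015) | Section 4.1 |
|---|---|---|
| Lower bound | Fano's inequality and a mutual information bound | One identity and Jensen's inequality |
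| Hard instances | Packings of Hölder balls and of their sparse unions | Two explicit families, used whole |
| Upper bound | The Yang–Barron theorem | One Gaussian integral and Jensen's inequality |
| Size of the class | Two-sided entropy estimates | An upper count, by rounding |
| Bayesian attainment | Separate Gaussian process analysis, with logarithmic losses | Immediate from (6), with no loss |

*Table 1.* Ingredients of the two proofs.

### 3.2. When the Number of Relevant Features Grows

Theorem 1 allows any $d_w\le d$, and sparsity affects its constants only through $A$ (given $\kappa$). No proof can remove this dependence.

**Theorem 2.** *Let $X_i$ be uniform, $p\equiv\frac12$, $\alpha_0=\alpha_1=\frac12$ and $C=\sigma_0=\sigma_1=1$. Take $d_0=d_1=d$ and $n=8^d$. Then $r>\frac18$, but a posterior mean of the form (6) has worst-case risk $O(d^{-1/2})$ as $d\to\infty$.* □

The proof is in Section 4.2 and is not needed for Theorem 1.

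## 4. Supplementary Material

### 4.1. Proof of Theorem 1

Fix an arm $w$, and write $s=d_w$, $\alpha=\alpha_w=\nu+\gamma$ and $\sigma=\sigma_w$. Put

$$r_w=n^{-2\alpha/(2\alpha+s)},\qquad q_w=1\wedge\frac{s\log(d/s)}n.$$

Since $r=r_0\vee r_1$ and $q_0\vee q_1\le q\le q_0+q_1$, we can work one arm at a time. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the same quantities as $A$. Let $k$ be the smallest power of two with $k^{2\alpha+s}\ge n$, so that

$$k^{-2\alpha}\asymp k^s/n\asymp r_w.\tag{7}$$

#### The lower bound

Consider words of length $m\ge1$ over an alphabet of $K\ge2$ letters. Let $\Delta(u,v)$ be the number of positions at which the words $u$ and $v$ differ.

**Lemma 1.** *Suppose that functions $g_v\in\mathcal F_w$, one for each word, satisfy*

$$\text{(i)}\ \ \frac n{K^m}\sum_v\|g_v\|^2\le\frac{\sigma^2}3\,m\log K,\qquad\text{(ii)}\ \ \|g_u-g_v\|^2\ge\rho\,\Delta(u,v)\ \text{ for all }u,v.$$

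*Then $R_n\ge m\rho/24$.*

**Proof.** Draw a uniform word $V$, and set $f_w=g_V$ and $f_{1-w}=0$. Given any estimator, let $\hat g=(2w-1)\hat T$, so that $\|\hat g-g_V\|=\|\hat T-T\|$. Let $\hat V$ minimize $\|\hat g-g_v\|$ over $v$. By (ii) and the triangle inequality,

$$\rho\,\Delta(\hat V,V)\le4\|\hat T-T\|^2.\tag{8}$$

Let $\mathbb E_0$ denote expectation when both surfaces vanish. Changing measure, and then summing one letter at a time,

$$\mathbb E\bigg[\frac{K^{-\Delta(\hat V,V)}}{L_{g_V}}\bigg]=\mathbb E_0\bigg[\frac1{K^m}\sum_vK^{-\Delta(\hat V,v)}\bigg]=\Big(\frac{2K-1}{K^2}\Big)^m\le K^{-m/3}.$$

The last step uses $\frac34\le2^{-1/3}$ for $K=2$, and $2/K\le K^{-1/3}$ for $K\ge3$. Jensen's inequality for the logarithm gives

$$\mathbb E[\Delta(\hat V,V)]\log K+\mathbb E\log L_{g_V}\ge\tfrac m3\log K.$$

By (5) and (i), $\mathbb E\log L_{g_V}\le n\,\mathbb E\|g_V\|^2/(2\sigma^2)\le\frac m6\log K$. Hence $\mathbb E\,\Delta(\hat V,V)\ge m/6$, and (8) finishes the proof. □

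**The estimation term.** Divide $I^s$ into $m=k^s$ equal cubes with lower corners $z_1,\dots,z_m$. Fix a nonzero smooth $\phi$ with $|\phi|\le1$ and compact support in $(0,|I|)^s$. For $v\in\{0,1\}^m$, define a function of the first $s$ features by

$$g_v(x)=c\,k^{-\alpha}\sum_{j=1}^mv_j\,\phi\big(k(x-z_j)\big).$$

The summands have disjoint supports. Each derivative of order $\nu$ is therefore $O(ck^{-\gamma})$, with Lipschitz constant $O(ck^{1-\gamma})$. Its increments are

$$\lesssim ck^{-\gamma}\min\{1,k|x-y|\}\le c|x-y|^\gamma.$$

Also $|g_v|\le ck^{-\alpha}$, so $n\|g_v\|^2\le c^2m$. Thus, for a small enough constant $c>0$, we have $g_v\in\mathcal F_w$ and (i) holds with $K=2$. By (4), condition (ii) holds with $\rho\asymp k^{-2\alpha-s}$. Lemma 1 and (7) give $R_n\gtrsim r_w$.

**The variable selection term.** Take $m=s$ disjoint blocks of $\lfloor d/s\rfloor$ features. The $j$th letter of $v$ chooses a feature $i_j$ in block $j$ and a sign $\zeta_j$. Thus $K=2\lfloor d/s\rfloor\ge2\vee(d/s)$. With $x^\circ$ the midpoint of $I$, set

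$$\delta=1\wedge\frac{s\log K}n,\qquad \ell_v(x)=\sqrt{\frac\delta s}\,\sum_{j=1}^s\zeta_j\,(x_{i_j}-x^\circ),\qquad g_v=c\sin\ell_v,$$

where now $c=(C\wedge\sigma)/2$.

Since $|\nabla\ell_v|\le1$, the function $g_v$ and all its partial derivatives are bounded by $c$ and are $c$-Lipschitz. Their increments are at most $2c|x-y|^\gamma$, so $g_v\in\mathcal F_w$. At each $x$, the average of $\ell_v(x)^2$ over the signs is at most $\delta$. As $g_v^2\le c^2\ell_v^2$, this gives (i).

For (ii), let $\tau=|I|^2/12$ and $Z=\ell_u-\ell_v$. The features are independent under $\mathbb U$, with variance $\tau$, so

$$\mathbb U\ell_u^2=\mathbb U\ell_v^2=\tau\delta\le\tfrac1{12},\qquad \mathbb UZ^2\ge\frac{2\tau\delta}s\,\Delta(u,v).$$

Any linear form $\ell$ in independent centered uniform variables has $\mathbb U\ell^4\le3(\mathbb U\ell^2)^2$, as one sees by expanding the fourth power. By Cauchy–Schwarz, $\mathbb U[Z^2\ell_u^2]$ and $\mathbb U[Z^2\ell_v^2]$ are then each at most $\frac14\mathbb UZ^2$. The mean value theorem and $\cos^2t\ge1-t^2$ give

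$$\mathbb U(\sin\ell_u-\sin\ell_v)^2\ge\mathbb U\big[Z^2(1-\ell_u^2-\ell_v^2)\big]\ge\tfrac12\,\mathbb UZ^2.$$

By (4), condition (ii) holds with $\rho=\kappa c^2\tau\delta/s$. Since $\delta\ge q_w$, Lemma 1 gives $R_n\ge\kappa c^2\tau\,q_w/24$. Applying both constructions to both arms proves the lower bound.

#### The upper bound

**Lemma 2.** *There is a constant $M$, depending only on $C$ and $\sigma$, such that the posterior mean in (6) satisfies, for every $f_w\in\mathcal F_w$ and $h\in G_w$,*

$$\mathbb E\|\hat f_w-f_w\|^2\le\frac M\eta\Big(\frac{\log|G_w|}n+M\|h-f_w\|^2\Big).$$

**Proof.** For each $g\in G_w$,

$$\Pi_g\le\min\{1,L_g/L_h\}\le\sqrt{L_g/L_h}.$$

The right side is a product of $n$ i.i.d. factors, and the $i$th factor equals $1$ unless $W_i=w$. Condition on $X_i$ and on $W_i=w$, and put $a=(g-f_w)(X_i)$ and $b=(h-f_w)(X_i)$. The factor then has mean

$$\mathbb E_{\varepsilon\sim\mathcal N(0,\sigma^2)}\exp\frac{(\varepsilon-b)^2-(\varepsilon-a)^2}{4\sigma^2}=\exp\frac{3b^2-2ab-a^2}{8\sigma^2}\le e^{b^2/\sigma^2}\,e^{-a^2/(16\sigma^2)},$$

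where we used $-2ab\le a^2/2+2b^2$. Since $|a|,|b|\le2C$, for a large enough $M=M(C,\sigma)$ this is at most

$$(1+Mb^2)(1-a^2/M)\le1+Mb^2-a^2/M.$$

Now average over $(X_i,W_i)$, using $\eta\le\mathbb P(W_i=w\mid X_i)\le1$, and multiply over $i$. With $\lambda=n\eta/M$, we get

$$\mathbb E\,\Pi_g\le\exp\big(nM\|h-f_w\|^2-\lambda\|g-f_w\|^2\big).$$

The map $g\mapsto e^{\lambda\|g-f_w\|^2}$ is convex, so Jensen's inequality gives

$$\exp\big(\lambda\,\mathbb E\|\hat f_w-f_w\|^2\big)\le\mathbb E\sum_{g\in G_w}\Pi_g\,e^{\lambda\|g-f_w\|^2}\le|G_w|\,e^{nM\|h-f_w\|^2}.$$

Taking logarithms proves the lemma. □

**Lemma 3.** *For every power of two $t\ge1$, the ball $H^\alpha$ on $[0,1]^s$ has a subset of size $e^{O(t^s)}$ that approximates each member of the ball to within $O(t^{-\alpha})$ in sup norm.*

**Proof.** Let $\Gamma_t$ be the grid of spacing $1/((\nu+1)t)$ in $[0,1)^s$ that contains the origin. The grid $\Gamma_1$ has $\nu+1$ points per axis, so a polynomial of degree at most $\nu$ that vanishes on it is zero. By equivalence of norms in finite dimension, all polynomials $P$ of degree at most $\nu$ satisfy $\sup_{[0,1]^s}|P|\lesssim\max_{\Gamma_1}|P|$.

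Let $f,g\in H^\alpha$. On each of the $t^s$ cubes of side $1/t$, the difference $f-g$ is within $O(t^{-\alpha})$ of a Taylor polynomial of degree at most $\nu$. Rescaling the polynomial bound to each cube gives

$$\|f-g\|_\infty\lesssim\max_{\Gamma_t}|f-g|+t^{-\alpha}.\tag{9}$$

Call the integer vector $(\lfloor t^\alpha f(x)\rfloor)_{x\in\Gamma_t}$ the *$t$-label* of $f$, and let $N_t$ be the number of $t$-labels that occur in the ball. By (9), functions sharing a $t$-label are within $O(t^{-\alpha})$ of one another. Once the $t$-label is fixed, each of the $O(t^s)$ entries of the $2t$-label therefore has $O(1)$ possible values. Hence

$$\log N_{2t}\le\log N_t+O(t^s).$$

Since $|f|\le C$, we have $N_1=O(1)$. Summing the geometric series gives $\log N_t=O(t^s)$. Keep one function for each $t$-label. □

**Completing the proof.** Apply Lemma 3 with $t=k$ to each of the $\binom ds\le(ed/s)^s$ sets of $s$ features, and let $G_w\subset\mathcal F_w$ be the union of the resulting subsets. Then

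$$\log|G_w|\le s\log(d/s)+O(k^s),$$

and every $f_w\in\mathcal F_w$ is within $O(k^{-\alpha})$ of some $h\in G_w$. Lemma 2 and (7) bound the risk of $\hat f_w$ by $O(r_w)+(M/\eta)\,s\log(d/s)/n$. That risk is also at most $4C^2$, so

$$\mathbb E\|\hat f_w-f_w\|^2\le O(r_w)+\Big(\frac M\eta\vee4C^2\Big)q_w.$$

Finally,

$$\psi(\hat T)\le2\,\mathbb E\|\hat f_0-f_0\|^2+2\,\mathbb E\|\hat f_1-f_1\|^2\le Ar+Bq.$$

This proves Theorem 1. □

### 4.2. Proof of Theorem 2

Here $r=8^{-d/(d+1)}>\frac18$. Put $\epsilon=d^{-1/4}$. For $f\in H^{1/2}$, define

$$f^*(x)=\min_y\{f(y)+|x-y|/\epsilon\}.$$

This function is $(1/\epsilon)$-Lipschitz, and $0\le f-f^*\le\sup_{t\ge0}(\sqrt t-t/\epsilon)=\epsilon/4$.

Let $\theta_j$, for $j\in\{0,1,\dots\}^d$, be the coefficients of $f^*$ in the orthonormal basis of functions proportional to $\prod_i\cos(\pi j_ix_i)$. Integration by parts and Bessel's inequality give

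$$\pi^2\sum_j|j|^2\theta_j^2\le\int|\nabla f^*|^2\le\epsilon^{-2}.$$

If $\sum_ij_i>d$, then $|j|^2>d=\epsilon^{-4}$. These indices therefore contribute at most $\epsilon^2/\pi^2$ to $\sum_j\theta_j^2$. The remaining basis functions span a space $E$ of dimension $\binom{2d}d\le4^d$. Every $f\in H^{1/2}$ is within $L^2$ distance $\epsilon/4+\epsilon/\pi<\epsilon$ of $E$.

Let $G_0=G_1$ be a maximal subset of $H^{1/2}$ whose projections onto $E$ are pairwise at least $\epsilon$ apart. The projections lie in the unit ball of $E$, so comparing volumes gives $\log|G_w|\le4^d\log(3/\epsilon)$. By maximality, every member of $H^{1/2}$ is within $3\epsilon$ of $G_w$. In this setting $M$ and $\eta$ are absolute constants, and Lemma 2 gives

$$\psi(\hat T)=O\big(2^{-d}\log(3/\epsilon)+\epsilon^2\big)=O(d^{-1/2}).\qquad\square$$
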